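# Less Is More Without Random Matching: Security-Aware Incentives for D2D Offloading in Homogeneous Networks with Local Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewarding device-to-device (D2D) offloading also encourages the contacts that spread malware. Xu, Chen, Liu and Shen showed that, under uniformly random matching, participation beyond the epidemic threshold delivers no additional service. They left localized contacts and slow mobility open. We settle the question for the exact stochastic epidemic among identical users, on every static vertex-transitive network and in finite transitive or lattice cells whose users relocate at any rate. Beyond the threshold, the delivered service never increases with participation. It strictly decreases except under fully random matching or exclusive pairing, and the value predicted by random matching is its infimum. For the classical contact process on any transitive graph, this says that the infection rate times the healthy density strictly decreases throughout the supercritical phase. It follows that every symmetric equilibrium with persistent infection is strictly dominated, for the operator, by one with a smaller reward. For heterogeneous users we prove a bottleneck version and an eradication rule on static networks with bounded rates. We also show that two user types can destroy the cap on total service at every positive finite relocation rate.

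## I. Introduction

In D2D offloading, a user equipment (UE) computes tasks for nearby UEs in return for a reward from the operator. Each task may carry malware, and a compromised UE stops serving until it recovers. A larger reward therefore buys more participation but leaves fewer working servers.

Xu, Chen, Liu and Shen [1] resolved this trade-off when servers and requesters are matched uniformly at random. If UEs serve tasks at rate $a$ and the effective infection rate is $\tau$, the compromised fraction is $\theta=1-1/(\tau a)$ for $a>1/\tau$. The *effective participation*
$$x(a)=a\,(1-\theta(a))$$
then stays at $1/\tau$, so paying for more participation is wasteful. They called this "less is more". Their simulations depart from the formula when UEs move slowly, and they left low mobility, localized interaction and heterogeneous security technologies for future work.

With local contacts, the cancellation behind the formula disappears. Compromised UEs cluster, so normal servers are partly sheltered and deliver more than $1/\tau$. In general, neither $\theta(a)$ nor the epidemic threshold $a_c$ can be computed explicitly. It is thus unclear whether the operator could profit from tolerating a persistent infection. We answer this without approximating the correlations between neighbors. Our contributions are as follows.

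(1) For identical UEs in a homogeneous network (Assumption 1), $x(a)$ is non-increasing once infection persists, and it never exceeds $a_c$. It is constant there in exactly two kinds of network. In all others it decreases strictly to $1/\tau$ (Theorem 1). The static case is a monotonicity theorem for the contact process on every transitive graph.

(2) In these networks, faster relocation can only lower the threshold. At relocation rate $\nu>0$ and recovery rate $\delta$, the threshold is at most $1+\delta/\nu$ times its random-matching value, and this factor is attained (Proposition 2 and Theorem 1).

(3) With the foresighted utility of [1], each reward has at most one symmetric equilibrium. The operator's optimal value over such equilibria is that of the attack-free problem with participation capped at $a_c$ (Theorem 2).

(4) On static heterogeneous networks with bounded rates, the monotonicity survives for the most compromised UE under proportional scaling, and the infection probabilities determine an intervention that eradicates the attack (Theorem 3). Total service need not be capped when mobile UEs have two types (Proposition 5).

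Section II discusses earlier work and Section III gives the model. Section IV bounds the security risk, and Section V proves the main theorem. Section VI treats reward design, Section VII treats heterogeneous UEs, and Section VIII concludes.

## II. Related Work

The exact Susceptible-Infected-Susceptible (SIS) epidemic on a static network is the contact process [2]. Lower bounds on $\theta$ that are linear near the threshold were obtained in [3], [4]. The closest result is due to Swart [5]. For contact processes on groups, he proved an explicit bound of the form $\theta\ge\varepsilon-\varepsilon^2/2+O(\varepsilon^3)$, where $\varepsilon=1-a_c/a$. Campailla and Swart [6] extended his method to prove sharpness of the phase transition for additive particle systems.

We borrow from [5] the idea of transforming a harmonic function nonlinearly to compare two parameter values. Our comparison is exact under random matching, applies between any two supercritical levels, and allows mobility. It gives the monotonicity of $x$, which to our knowledge is new even on $\mathbb Z^d$, and the bound $\theta\ge\varepsilon$ follows. The analogous bound for Bernoulli percolation is known [7], [8], but percolation has no recovery events to control. We also use the correlation inequality of Belitsky, Ferrari, Konno and Liggett [9]. Liggett and Steif [10] earlier combined conditional correlation inequalities with stationarity to bound conditional infection probabilities.

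For deterministic heterogeneous SIS models, Delmas, Dronnier and Zitt [11] proved that vaccinating each group in proportion to its endemic prevalence gives herd immunity, and they expected this behavior to be generic. Theorem 3(2) is a stochastic counterpart with a different intervention.

Our mobility model is a fixed-occupancy version of the far random waypoint model of Baccelli and Ramesan [12]; see also [13]. Household epidemics [14] are a special case of our setting. Epidemics in changing pairs are explicitly solvable [15], and we use them as extremal examples.

## III. System Model

### A. Network Model

A continuum of UEs is divided into identical cells. A cell has a countable set $V$ of positions, each holding one UE. A normal UE with participation level $a$ serves tasks at Poisson rate $a$. A task served at position $i$ comes from position $j$ of the same cell with probability $p(i,j)$, where
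$$p(i,i)=0,\qquad \sum_jp(i,j)=1-\kappa .$$
With the remaining probability $\kappa\in[0,1]$, it comes from a uniformly random UE of the whole population. At rate $\nu\ge0$, each UE relocates by exchanging places with a uniformly random UE.

**Assumption 1.** (1) The permutations of $V$ that preserve $p$ act transitively on $V$. (2) If $\nu>0$, then either $V$ is finite, or $V=\mathbb Z^d$ and $p$ is translation invariant.

The matrix $p$ need not be symmetric or of finite range. We call the network *fully mixed* if $\kappa=1$, which is the model of [1]. We call it *paired* if every $i$ has a partner $j$ with $p(i,j)=p(j,i)=1$. When $\kappa=\nu=0$, a cell is simply a static transitive network.

### B. Attack Model

A normal UE that serves a compromised requester becomes compromised with probability $\beta\in(0,1]$. A compromised UE still sends tasks, serves none, and recovers at rate $\delta>0$. Put $\tau=\beta/\delta$ and $\lambda=\beta a$. Until Section VII, all UEs use the same level $a$.

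To decide whether the UEs in a finite set $A\subseteq V$ are normal, we trace their possible sources of infection backwards in time. This is the standard duality [2]. It gives a non-explosive process $A_t$ with $A_0=A$, in which each $i\in A_t$

- adds $j$ at rate $\lambda p(i,j)$;
- is removed at rate $\delta$;
- is removed and queries an outside UE at rate $\nu$;
- stays and queries an outside UE at rate $\lambda\kappa$.

Let $K$ be the total number of queries. For $z\in[0,1]$, define
$$h_z(A)=\mathbb E_A\big[z^K;\ A_t=\emptyset\text{ for some }t\big]>0,\qquad f(z)=h_z(\{i\}).\tag{1}$$
If the cell starts fully compromised and outside UEs are independently normal with probability $z$, then $h_z(A)$ is the long-run probability that all of $A$ is normal. By transitivity, $f$ does not depend on $i$. A steady state of the population requires $f(z)=z$.

**Definition 1.** Let $s=s(a)$ be the smallest fixed point of $f$ in $[0,1]$. The *system compromise state* is $\theta(a)=1-s$, and the *effective participation* is $x(a)=as$. The level $a$ is *endemic* if $\theta(a)>0$, and $a_c$ is the infimum of the endemic levels. We write $h=h_s$.

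For $\kappa=\nu=0$, $\theta$ is the density of the upper invariant measure of the contact process.

The function $f$ is a power series with nonnegative coefficients, with $f(0)>0$ and $f(1)\le1$. It is therefore convex and differs from the identity on every interval. Hence
$$f(z)>z\ \text{ for } 0\le z<s,\qquad f(z)<z\ \text{ for } s<z<1.\tag{2}$$
Under the natural coupling, increasing $a$ enlarges both $A_t$ and $K$. Thus $\theta$ is non-decreasing in $a$.

### C. Problem Formulation

The operator earns $b_0$ per completed task and pays $r_0\in[0,b_0]$. A normal UE choosing $a\in[0,M]$, where $M$ is a fixed cap, receives $u(a)=v(r_0a)-ca$ per unit time. A compromised UE pays $q$ per unit time.

**Assumption 2.** The function $v$ is continuous, increasing and strictly concave, $v(0)=0$, and $c,q>0$.

The risk relevant to a normal server is its *exposure*, the probability that its requester is compromised:
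$$\omega(a)=\kappa\theta+\sum_jp(i,j)\Big(1-\frac{h(\{i,j\})}{s}\Big).$$
As in [1], a UE treats its per-task risk as a given constant. With discount rate $\rho\geq 0$, it maximizes the foresighted utility derived there, with $\omega$ in place of $\theta$:
$$U(a,\omega)=\frac{(\rho+\delta)u(a)-\beta\omega aq}{\rho+\delta+\beta\omega a}.\tag{3}$$

**Definition 2.** A level $a$ is a *symmetric equilibrium* if it maximizes $U(\cdot,\omega(a))$ on $[0,M]$.

The operator's problem is
$$\sup\{(b_0-r_0)\,x(a):\ r_0\in[0,b_0],\ a\text{ is a symmetric equilibrium for }r_0\}.\tag{4}$$

## IV. Security Risks under Local Contacts

### A. The Balance Equation

Write $A+j$ for $A\cup\{j\}$ and $A-k$ for $A\setminus\{k\}$. For a bounded function $g$ of finite sets, define
$$
\begin{aligned}
L_zg(A)={}&\lambda\sum_{i\in A,\,j\notin A}p(i,j)\,[g(A+j)-g(A)]-\lambda\kappa(1-z)|A|\,g(A)\\
&+\sum_{k\in A}\big[(\delta+\nu z)g(A-k)-(\delta+\nu)g(A)\big].
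\end{aligned}
$$

**Lemma 1.** *We have $L_zh_z=0$. If $g\ge0$, $g(\emptyset)=1$ and $L_zg\le0$, then $h_z\le g$. If moreover $L_zg(\{i,j\})<0$ and $\lambda p(i,j)>0$, then $h_z(\{i\})<g(\{i\})$.*

*Proof.* Let $Q$ be the one-event transition kernel of $A_t$, with each query weighted by $z$ and with $\emptyset$ absorbing. For $A\ne\emptyset$, $L_zg(A)$ equals $Qg(A)-g(A)$ times the total event rate at $A$. By (1), $h_z$ is the increasing limit of $Q^n\mathbf 1_{\{\emptyset\}}$, so $Qh_z=h_z$. Also $g\ge Q^ng\ge Q^n\mathbf 1_{\{\emptyset\}}$, so $g\ge h_z$.

Under the last hypothesis, $g>Qg\ge h_z$ at $\{i,j\}$. Since $g-h_z\ge Q(g-h_z)$ and $Q(\{i\},\{i,j\})>0$, the inequality is strict at $\{i\}$ too. ∎

For $j\notin A$, put
$$\pi_z(j|A)=\frac{h_z(A+j)}{h_z(A)},\qquad m_z=\frac{\delta+\nu z}{\delta+\nu}.$$
Thus $\pi_z(j|A)$ is the probability that $j$ is normal given that all of $A$ is normal. Dividing $L_zh_z(A)=0$ by $h_z(A)$ gives the *balance equation*
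$$\lambda\Big[\kappa(1-z)|A|+\sum_{i\in A,\,j\notin A}p(i,j)\big(1-\pi_z(j|A)\big)\Big]=(\delta+\nu)\sum_{k\in A}\Big(\frac{m_z}{\pi_z(k|A-k)}-1\Big).\tag{5}$$
We drop the subscript when $z=s$. We will repeatedly use the identities
$$1-m_z=\frac{\nu(1-z)}{\delta+\nu},\qquad \frac{m_z}{z}-1=\frac{\delta}{\delta+\nu}\cdot\frac{1-z}{z}.\tag{6}$$
Taking $z=s$ and $A=\{i\}$ in (5) gives
$$\tau\,x(a)\,\omega(a)=\theta(a).\tag{7}$$

### B. Bounds on the Conditional Risk

The next lemma is the inequality of [9]. We include a proof that covers outside queries.

**Lemma 2.** *The ratio $\pi_z(j|A)$ is at most $1$ and is non-decreasing in $A$.*

*Proof.* Call $g$ log-supermodular if $g(A\cup B)g(A\cap B)\ge g(A)g(B)$ for all $A,B$. It suffices to show that $h_z$ is non-increasing and log-supermodular.

Restrict the backward process to a finite set $W$, killing it when it adds a position outside $W$. Then $L_z$ becomes a finite sum of elementary generators. Their exponentials have the following forms, with $0\le\alpha<1$:

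(a) $g(A)\mapsto(1-\alpha\mathbf 1\{k\in A\})\,g(A)$;

(b) $g(A)\mapsto(1-\alpha)g(A)+\alpha g(A-k)$;

(c) $g(A)\mapsto(1-\alpha)g(A)+\alpha g(A+j)$ if $i\in A$, with $g(A)$ unchanged otherwise.

Let $g$ be positive, non-increasing and log-supermodular. Each map clearly preserves the first two properties, and (a) preserves the third.

Products and marginal sums of nonnegative log-supermodular functions on a product of chains are log-supermodular [16]. Map (b) averages one coordinate against a triangular $2\times2$ kernel, which is log-supermodular. So (b) preserves the property. For the same reason, so does the version of (c) without the condition $i\in A$.

For (c) itself, positivity allows us to check only the two-dimensional faces of the cube. Faces on which membership of $i$ is fixed have just been covered. For the others, the ratio of the new values at $A+i$ and at $A\not\ni i$ is
$$\frac{g(A+i)}{g(A)}\Big[1-\alpha+\alpha\,\frac{g(A+i+j)}{g(A+i)}\Big].$$
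Both factors are non-decreasing in $A$. This includes adding $j$ to $A$, which raises the bracket to $1$.

Now apply the Lie product formula to the initial function $\epsilon^{|A|}$. Let $\epsilon\downarrow0$, then $W\uparrow V$, then $t\to\infty$. The limit is $h_z$, and both required inequalities pass to the limit. ∎

Neither lemma uses Assumption 1 or the equality of rates across positions. The next result does.

**Proposition 1.** *Under Assumption 1, $f(z)\le\pi_z(j|B)\le m_z$ for every finite $B$ and every $j\notin B$.*

*Proof.* The lower bound follows from Lemma 2 and $\pi_z(j|\emptyset)=f(z)$. If $\nu=0$, then $m_z=1$ and Lemma 2 gives the upper bound too.

Let $\nu>0$. The left side of (5) is nonnegative, so for every finite nonempty $A$,
$$\frac1{|A|}\sum_{k\in A}\frac{m_z}{\pi_z(k|A-k)}\ge1.\tag{8}$$
Call $k\in A$ good if some symmetry of $p$ maps $j$ to $k$ and $B$ into $A$. By Lemma 2, $\pi_z(k|A-k)\ge\pi_z(j|B)$ for good $k$. Every other term of the sum in (8) is at most $1/f(z)$.

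If $V$ is finite, take $A=V$, so that all $k$ are good. If $V=\mathbb Z^d$, take growing boxes, in which the fraction of good $k$ tends to $1$. In both cases (8) gives $m_z/\pi_z(j|B)\ge1$. ∎

In particular $\omega\le\theta$, so (7) gives
$$x(a)\ge1/\tau\quad\text{for every endemic }a.\tag{9}$$
Hence $a_c\ge1/\tau$. The upper bound in Proposition 1 says that relocation leaves a residual risk $1-m_z$, however many surrounding UEs are normal.

### C. Impact of UE Mobility

**Proposition 2.** *Under Assumption 1, $\theta(a)$ is non-decreasing in $\nu$. If $\kappa+\nu>0$, then $\theta$ is continuous in $a$ and*
$$\frac1\tau\le a_c\le\bar a:=\frac{\delta+\nu}{\tau(\kappa\delta+\nu)}.$$

*Proof.* Raising $\nu$ to $\nu'$ changes $L_sh(A)$ by
$$(\nu'-\nu)\sum_{k\in A}[s\,h(A-k)-h(A)],$$
which is nonpositive by Proposition 1. By Lemma 1 and (2), the new smallest fixed point is at most $s$.

Next let $a>\bar a$ and $z=\bar a/a$. By (5) at a singleton, Proposition 1 and (6),
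$$(\delta+\nu)\Big(\frac{m_z}{f(z)}-1\Big)\ge\lambda\big[\kappa(1-z)+(1-\kappa)(1-m_z)\big]=\frac{\delta(1-z)}z=(\delta+\nu)\Big(\frac{m_z}z-1\Big).$$
Thus $f(z)\le z<1$, and $a$ is endemic.

For continuity, fix $z<1$. While $A_t\neq\emptyset$, queries occur at rate at least $\nu+\lambda\kappa$. Paths still alive at time $t$ therefore contribute at most $e^{-(\nu+\lambda\kappa)(1-z)t}$ to $f(z)$. The remaining contribution is continuous in $a$, because the coupled processes at levels $a<a'$ differ by time $t$ with probability at most $\beta(a'-a)te^{\beta a't}$. So $f(z)$ is continuous in $a>0$. Each strict inequality in (2) then persists under small changes of $a$, which proves that $s(a)$ is continuous for $a>0$. Finally, $s=1$ for $a<1/\tau$. ∎

## V. Effective Participation

### A. Comparing Two Participation Levels

If participation rises from $a$ to $\tilde a$, we want the normal fraction to fall at least to $as/\tilde a$. We prove this by building a supersolution at level $\tilde a$ from the steady state at level $a$. Below, $s,\theta,h,\pi,m$ refer to level $a$, and tildes refer to level $\tilde a$.

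**Proposition 3.** *Suppose Assumption 1 holds, $a$ is endemic and $\tilde a>a$. Define*
$$z=\frac{as}{\tilde a},\qquad \gamma=\frac{\log(m_z/z)}{\log(m/s)},\qquad g(A)=m_z^{|A|}\Big(\frac{h(A)}{m^{|A|}}\Big)^{\gamma}.$$
*Then $g(\emptyset)=1$, $g(\{i\})=z$ and $\tilde L_zg\le0$. The last inequality is strict at $A$ if $s<\pi(k|A-k)<m$ for some $k\in A$.*

*Proof.* Since $z<s<1$, (6) gives $m_z/z>m/s>1$. Hence $\gamma>1$. The ratios of $g$ are
$$\frac{g(A+j)}{g(A)}=\phi(\pi(j|A)),\qquad \phi(y)=m_z\,(y/m)^\gamma .$$
By construction, $\phi(s)=z$ and $\phi(m)=m_z$. By Proposition 1, $\phi$ is only evaluated on $[s,m]$. In particular, $g\le1$ and $g(\{i\})=z$.

Set
$$C=\frac{(1-z)/z}{(1-s)/s}=\frac{\tilde\lambda(1-z)}{\lambda(1-s)}.$$
We claim that for all $y\in[s,m]$,
$$\tilde\lambda\,(1-\phi(y))\ \ge\ C\lambda\,(1-y),\tag{10}$$
$$\frac{m_z}{\phi(y)}-1\ \le\ C\Big(\frac my-1\Big).\tag{11}$$

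In (10), the left side is concave in $y$ and the right side is affine. They agree at $y=s$ by the definition of $C$. They agree at $y=m$ because $(1-m_z)/(1-m)=(1-z)/(1-s)$ when $\nu>0$, and both vanish there when $\nu=0$. This proves (10).

In (11), put $\xi=m/y\in[1,m/s]$. The claim becomes $\xi^\gamma-1\le C(\xi-1)$. Equality holds at $\xi=1$, and at $\xi=m/s$ by (6). Strict convexity proves (11), with strict inequality for $s<y<m$.

Finally,
$$\frac{\tilde L_zg(A)}{g(A)}=(\delta+\nu)\sum_{k\in A}\Big(\frac{m_z}{\phi(\pi(k|A-k))}-1\Big)-\tilde\lambda\Big[\kappa(1-z)|A|+\sum_{i\in A,\,j\notin A}p(i,j)\big(1-\phi(\pi(j|A))\big)\Big].$$
Compare this with (5) for the steady state at level $a$. By (11), the first term is at most $C$ times the right side of (5). By (10) and the definition of $C$, the subtracted term is at least $C$ times the left side. The difference is therefore nonpositive, and it is negative in the stated case. ∎

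### B. The "Less Is More" Theorem

**Theorem 1.** *Suppose Assumption 1 holds and $a_c<\infty$. On the set of endemic levels:*

*(1) The effective participation $x(a)$ is non-increasing, and $1/\tau\le x(a)\le a_c$.*

*(2) If the network is fully mixed or paired, then $x(a)=a_c=\bar a$.*

*(3) In every other network, $x$ is strictly decreasing, $1/\tau<x(a)<a_c$, and $x(a)\to1/\tau$ as $a\to\infty$.*

*Proof.* (1) Let $a$ be endemic and $\tilde a>a$. Proposition 3 and Lemma 1 give $\tilde f(z)\le z$ for $z=as/\tilde a$. By (2), $s(\tilde a)\le z$, which means $x(\tilde a)\le x(a)$.

For $a>a_c$ and any $a'\in(a_c,a)$, it follows that $x(a)\le x(a')\le a'$. Letting $a'\downarrow a_c$ gives $x(a)\le a_c$. If $a_c$ is itself endemic, then trivially $x(a_c)<a_c$. The lower bound is (9).

(2) In a fully mixed network, $\omega=\theta$. In a paired network, the left side of (5) vanishes when $A$ is a pair $\{i,j\}$ of partners. Hence $\pi(j|\{i\})=m$ and $\omega=1-m=\nu\theta/(\delta+\nu)$. In both cases (7) gives $\kappa+\nu>0$ and $x=\bar a$. Part (1) and Proposition 2 then give $a_c=\bar a$.

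(3) Since $\kappa<1$, there are $i,j$ with $p(i,j)>0$. For any such $i,j$, write $y_{ij}=h(\{i,j\})/s$, which equals both $\pi(j|\{i\})$ and $\pi(i|\{j\})$. We first show that
$$s<y_{ij}<m.\tag{12}$$
Let $\Lambda(A)$ denote the common value of the two sides of (5) at $z=s$. Lemma 2, applied to the left side, gives
$$\Lambda(\{i,j\})\le\Lambda(\{i\})+\Lambda(\{j\})-\lambda p(i,j)(1-y_{ij}).$$
If $y_{ij}=s$, the right side of (5) gives $\Lambda(\{i,j\})=\Lambda(\{i\})+\Lambda(\{j\})$. This contradicts $s<1$, so $y_{ij}>s$.

Next, $y_{ij}=m$ would force $\Lambda(\{i,j\})=0$. We exclude $y_{ij}=m$ in three cases.

- If $\kappa>0$, then $\Lambda(\{i,j\})\ge2\lambda\kappa\theta>0$.
- If $\kappa=0$ and $\nu>0$, then every $1-\pi$ is at least $1-m>0$. The network is transitive and not paired, so $i$ or $j$ has a requester outside $\{i,j\}$. Again $\Lambda(\{i,j\})>0$.
- If $\kappa=\nu=0$, then $m=1$. With probability $\theta\delta/(2\lambda+2\delta)$, the first event at $i$ or $j$ is a recovery at $i$, after which the backward process from $j$ survives. Hence $h(\{i,j\})<h(\{i\})$.

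This proves (12). Proposition 3 now gives $\tilde L_zg(\{i,j\})<0$, so $\tilde f(z)<z$ by Lemma 1. Thus $s(\tilde a)<z$, and $x$ is strictly decreasing. Strictness of the two bounds follows from this and part (1).

For the limit, fix an endemic $a$ and let $\tilde a\to\infty$. Then $z\to0$ and $\gamma\to\infty$. Since $1/(\tau\tilde a)\le s(\tilde a)\le z$ and $\tilde h_{s(\tilde a)}\le\tilde h_z\le g$,
$$\frac{\tilde h_{s(\tilde a)}(\{i,j\})}{s(\tilde a)}\le\tau\tilde a\,g(\{i,j\})\le\tau x(a)\Big(\frac{y_{ij}}m\Big)^\gamma .$$
By (12), this tends to $0$ whenever $p(i,j)>0$. Also $\theta(\tilde a)\to1$, so dominated convergence gives $\omega(\tilde a)\to1$. Now (7) gives $x(\tilde a)\to1/\tau$. ∎

The plateau found in [1] is thus exceptional. Apart from the two cases in part (2), extra participation beyond the threshold reduces the work done, even if it costs the operator nothing.

**Corollary 1.** *Consider the contact process on any locally finite vertex-transitive graph. Let $\lambda$ be its infection rate, $\lambda_c<\infty$ its critical value and $\theta(\lambda)$ its upper invariant density. Then $\lambda(1-\theta(\lambda))$ is strictly decreasing on $(\lambda_c,\infty)$, and $\theta(\lambda)>1-\lambda_c/\lambda$ there.*

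*Proof.* Take $\kappa=\nu=0$ and let $p(i,\cdot)$ be uniform on the neighbors of $i$. A static paired network has no endemic level, so Theorem 1(3) applies. Both conclusions are unchanged when $\lambda$ is rescaled by the degree. ∎

**Example.** Take cells of three UEs with $p(i,j)=1/2$ for $i\ne j$, and let $\beta=\delta=\nu=1$. Applying (5) to sets of sizes three and two gives $\omega=\theta(4+a)/(8+a\theta)$. By (7) and $a\theta=a-x$, we get $x=(8+a)/(5+a)$ at endemic levels. Effective participation therefore rises to $a_c=2\sqrt3-2\approx1.46$ and then falls towards $1$, the random-matching value.

## VI. Optimal Reward Design

Let $a^{\mathrm{AF}}(r_0)$ be the maximizer of $u$ on $[0,M]$, that is, the level chosen in an attack-free network.

**Proposition 4.** *Under Assumptions 1 and 2, the exposure $\omega(a)$ is non-decreasing. Each reward has at most one symmetric equilibrium, and it is at most $a^{\mathrm{AF}}(r_0)$. If $a^{\mathrm{AF}}(r_0)$ is not endemic, it is the equilibrium. If $\kappa+\nu>0$, an equilibrium always exists.*

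*Proof.* At non-endemic levels $\omega=0$, because $0\le\omega\le\theta$. At endemic levels $\omega=\theta/(\tau x)$, which is non-decreasing by Theorem 1.

The best response behaves as in [1, Proposition 1]. Indeed,
$$U(a,\omega)+q=\frac{(\rho+\delta)(u(a)+q)}{\rho+\delta+\beta\omega a}.$$
This is strictly quasi-concave in $a$ when $r_0>0$, and it is maximized only at $0$ when $r_0=0$. The maximizer $a^*(\omega)$ is thus unique, and so it is continuous in $(r_0,\omega)$. We have $u+q>0$ at any maximizer. For $a'>a$, the ratio $(\rho+\delta+\beta\omega a')/(\rho+\delta+\beta\omega a)$ increases with $\omega$. Hence $a^*$ is non-increasing in $\omega$, with $a^*(0)=a^{\mathrm{AF}}(r_0)$.

Equilibria are the zeros of the strictly increasing function $a-a^*(\omega(a))$, which gives all claims but the last. If $\kappa+\nu>0$, this function is continuous by Proposition 2 and (7). It is nonpositive at $0$ and nonnegative at $M$, so it has a zero. ∎

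**Theorem 2.** *Suppose Assumptions 1 and 2 hold. If a reward $r_0$ has an endemic symmetric equilibrium, then some $r_0'<r_0$ has an infection-free equilibrium with the same effective participation. The value of problem (4) equals*
$$\max_{r_0\in[0,b_0]}\ (b_0-r_0)\,a^{\mathrm{AF}}(r_0)\qquad\text{s.t.}\quad a^{\mathrm{AF}}(r_0)\le a_c.\tag{13}$$
*If $a_c=\infty$ or $\theta(a_c)=0$, the two problems also have the same optimal rewards.*

*Proof.* Let $a$ be an endemic equilibrium for $r_0$. Then
$$0=a^{\mathrm{AF}}(0)<x(a)<a\le a^{\mathrm{AF}}(r_0).$$
By continuity, $a^{\mathrm{AF}}(r_0')=x(a)$ for some $r_0'<r_0$.

The level $x(a)$ is not endemic. In case (3) of Theorem 1 it is below $a_c$. In case (2) it equals $a_c$, and $\theta(a_c)=0$ by the continuity in Proposition 2. By Proposition 4, $x(a)$ is therefore the equilibrium for $r_0'$. It delivers the same service at a lower price.

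Only infection-free equilibria thus matter in (4). These are exactly the non-endemic levels of the form $a^{\mathrm{AF}}(r_0)$. The corresponding rewards are those feasible in (13), except possibly rewards with $a^{\mathrm{AF}}(r_0)=a_c$. For such a reward, smaller rewards achieve every level below $a_c$, so the supremum is unchanged. If $a_c=\infty$ or $\theta(a_c)=0$, there is no exception. ∎

The condition $\theta(a_c)=0$ holds whenever $\kappa+\nu>0$. It also holds for the nearest-neighbor contact process on $\mathbb Z^d$ [17].

Topology and mobility enter (13) only through the number $a_c$. By Proposition 2, the operator's optimal utility is non-increasing in $\nu$. The constraint $a^{\mathrm{AF}}\le1/\tau$ of [1] remains safe. However, it can understate the available service by the factor $1+\delta/\nu$, as it does in a paired network.

## VII. Heterogeneous UEs

### A. General Static Networks

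Let $\kappa=\nu=0$ and drop Assumption 1. UE $i$ has its own level $a_i$, infection probability $\beta_i$ and recovery rate $\delta_i$. Put $\lambda_{ij}=\beta_ia_ip(i,j)$, and assume
$$\sup_i\sum_j\lambda_{ij}<\infty,\qquad 0<\inf_i\delta_i\le\sup_i\delta_i<\infty.\tag{14}$$
Now $h(A)$ is the extinction probability of the backward process, and $s_j=h(\{j\})$ is the long-run probability that UE $j$ is normal. By (14), $\inf_js_j>0$. Infection can persist only if $V$ is infinite. Lemmas 1 and 2 still apply, so $\pi(j|A)\in[s_j,1]$ and
$$\sum_{i\in A,\,j\notin A}\lambda_{ij}\big(1-\pi(j|A)\big)=\sum_{k\in A}\delta_k\Big(\frac1{\pi(k|A-k)}-1\Big).\tag{15}$$

**Theorem 3.** *Consider any static network satisfying (14).*

*(1) Multiply all participation levels by $t>0$, and let $\sigma(t)=\inf_js_j(t)$. Then $t\sigma(t)$ is non-increasing on $\{t:\sigma(t)<1\}$.*

*(2) Let $c_j=(1-s_j)/\log(1/s_j)\in[s_j,1]$, with $c_j=1$ if $s_j=1$. The network with rates $\lambda'_{ij}=c_j\lambda_{ij}$ and $\delta'_j=c_j\delta_j/s_j$ has no persistent infection.*

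*Proof.* (1) Suppose $\sigma=\sigma(t)<1$ and $\tilde t>t$. Define $\gamma>1$ by $\sigma^\gamma=t\sigma/\tilde t$. All ratios $\pi$ at scale $t$ lie in $[\sigma,1]$. Inequalities (10) and (11) hold on this interval with $m=m_z=1$ and with $(s,z,\lambda,\tilde\lambda)$ replaced by $(\sigma,\sigma^\gamma,t,\tilde t)$. Together with (15) at scale $t$, they show that $h^\gamma$ is a supersolution at scale $\tilde t$. Lemma 1 gives $s_j(\tilde t)\le s_j(t)^\gamma$. Taking infima proves the claim.

(2) For $y\in[s_j,1]$,
$$c_j\log\frac1y\le1-y,\qquad \frac1y-1\le\frac{c_j}{s_j}\log\frac1y .$$
Both are equalities at the endpoints. The first then follows from convexity in $y$, and the second from convexity in $\log(1/y)$.

Let $F=-\log h\ge0$. The modified backward generator applied to $F$ equals
$$\sum_{i\in A,\,j\notin A}\lambda'_{ij}\log\frac1{\pi(j|A)}-\sum_{k\in A}\delta'_k\log\frac1{\pi(k|A-k)} .$$
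This is nonpositive by the two inequalities and (15). Along the modified jump chain, $F(A'_n)$ is thus a nonnegative supermartingale. It converges to a finite limit, so $\inf_nh(A'_n)>0$ almost surely.

The modified extinction probability satisfies $h'\ge h$, because $\lambda'_{ij}\le\lambda_{ij}$ and $\delta'_j\ge\delta_j$. By Lévy's zero-one law, $h'(A'_n)$ converges to the indicator of extinction. This limit is positive, so extinction is certain. ∎

In part (2), the operator throttles the requests of UE $j$ and speeds up its recovery. The ratio of its outgoing infection rates to its recovery rate is multiplied by exactly $s_j$, the factor that appears in the deterministic theorem of [11]. The rule requires no knowledge of the topology.

### B. Two Participation Types

Under random matching, the cap $1/\tau$ on total effective participation holds for any number of UE types [1]. With local contacts there need be no cap.

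**Proposition 5.** *Consider a paired network with any $\nu\in(0,\infty)$. A fraction $w\in(1/2,1)$ of the UEs participate at level $a$. The others send tasks but serve none. Put*
$$\eta=\frac{(1-w)\delta}{w(\delta+2\nu)}\in(0,1),\qquad \bar a=\frac{\delta+\nu}{\tau\nu}.$$
*An endemic steady state exists exactly when $wa(1-\eta)>\bar a$. Its effective participation per UE is $\bar a+w\eta a$, which is unbounded in $a$.*

*Proof.* A pair replaces one member at rate $2\nu$, regardless of its state. The remaining member and the newcomer are independent, and both have the population law.

Let $\theta$ be the compromised fraction among participants. Let $\theta_0$ and $\theta_1$ be this fraction among participants whose partner abstains and participates, respectively. In a pair of participants, let $d$ be the probability that a given member is normal and the other is compromised. Stationarity of $\theta_0$, of $\theta_1$, and of the probability $1-\theta_1-d$ that both are normal gives
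$$(\delta+2\nu)\theta_0=2\nu\theta,\qquad (\delta+2\nu)\theta_1=2\nu\theta+\lambda d,\qquad (\delta+\nu)d=\nu(2\theta-\theta^2-\theta_1).$$
These equations determine $\theta_0,\theta_1,d$ from $\theta$.

The consistency condition $\theta=(1-w)\theta_0+w\theta_1$ is equivalent to $\theta_1=(1+\eta)\theta$, and then $w\lambda d=\delta\theta$. The third equation now says that either $\theta=0$ or $wa(1-\theta-\eta)=\bar a$. The latter has a solution $\theta>0$ exactly when $wa(1-\eta)>\bar a$, and then $wa(1-\theta)=\bar a+w\eta a$. ∎

A participant whose partner abstains can serve any number of tasks without risk. The factor $\eta$ measures this shelter, and it vanishes as $\nu\to\infty$.

## VIII. Conclusions

For identical UEs in the homogeneous networks of Assumption 1, "less is more" holds without random matching and at every relocation rate. Outside two exceptional cases it holds strictly: beyond the epidemic threshold, more participation delivers less service. An operator facing symmetric equilibria should therefore solve the attack-free problem with participation capped at the true threshold. Proposition 5 shows that the cap cannot be extended to heterogeneous UEs in general. Our proofs do not cover movement by short steps between neighboring positions, or asymmetric equilibria, and we leave both open.
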